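\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\cent}{\operatorname{cent}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Centroid-Linkage Clustering at the Optimal Hashing Exponent,\\ in Any Dimension and for Any Aspect Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For all fixed $c>1$ and $\delta>0$, we compute a $c$-approximate Centroid-Linkage Hierarchical Agglomerative Clustering (HAC) of $n$ points in $\R^d$ in time
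$O(nd\log^2 n+n^{1+1/(2c^2-1)+\delta})$, whatever the aspect ratio. The previous bound was $n^{1+O(1/c^2)}d^2$, for inputs of polynomial aspect ratio.

Our main tool is a dimension reduction theorem. One random projection to $O(\log^2 n)$ dimensions preserves the approximation guarantee of a broad class of HAC executions, even though their centroids depend on the projection. We show that this dimension is tight. In particular, the usual $O(\log n)$ dimensions are not enough.
\end{abstract}

\section{Introduction}

Centroid-Linkage HAC builds a hierarchy on $n$ points of $\R^d$ from the bottom up. It begins with singletons and keeps merging the two clusters with the closest centroids. In the $c$-approximate version, a merged pair may be up to $c$ times as far apart as the closest pair.

Bateni, Dhulipala, Fletcher, Gowda, Hershkowitz, Jayaram and {\L}\k{a}cki~\cite[Theorem 5]{BDF24} showed that approximation makes subquadratic time possible. For $c>1.01$ their algorithm takes time $n^{1+O(1/c^2)}d^2$, provided that the \emph{aspect ratio} (the largest input distance divided by the smallest) is at most $\poly(n)$.

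A natural benchmark is the cost of the first merge, which is a $c$-approximate closest pair. The best hashing methods find such a pair in time $\tilde O(nd)+n^{1+1/(2c^2-1)+o(1)}$~\cite{AR15,HIM12}. The bound of~\cite{BDF24} falls short of this in its exponent, in its dependence on $d$, and in its assumption on the aspect ratio. We close all three gaps. Theorem~\ref{thm:main} computes \emph{all} $n-1$ merges in time
\[
O\big(nd\log^2 n+n^{1+\frac{1}{2c^2-1}+\delta}\big)
\]
for any fixed $c>1$ and $\delta>0$, with no assumption on the input distances. For $c=2$, the hash family used in~\cite{BDF24} gives at best $n^{5/4}d^2$, whereas we get $\tilde O(nd)+O(n^{8/7+\delta})$. Once $d\ge n^{1/(2c^2-1)+\delta}$, our running time is within $O(\log^2 n)$ of the input size.

\paragraph{Contribution 1: Tight Dimension Reduction for Centroid-Linkage.}
For closest pair, the Johnson--Lindenstrauss lemma disposes of the dimension. For HAC it does not. There are exponentially many possible centroids, and the projection influences which ones occur. Moreover, two centroids can be arbitrarily close, so a small additive error may be a huge relative one.

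We call an execution \emph{tidy} if, at all times, all clusters but one are well separated compared with the longest merge so far. We prove that a Gaussian projection to $O(\log^2 n)$ dimensions is faithful for all tidy executions at once (Theorem~\ref{thm:jl}). We also give a matching lower bound: in lower dimension, a tidy $O(1)$-approximate execution on the projected points can be polynomially bad on the original ones (Theorem~\ref{thm:lower}).

\paragraph{Contribution 2: A Meta-Algorithm Free of the Aspect Ratio.}
We reduce HAC to $O(n\log n)$ operations on data structures for approximate near-neighbor search (ANNS) with a fixed radius (Theorem~\ref{thm:reduction}). The reduction loses only a factor $1+\eps$ in the approximation, needs no bounds on the input distances, and produces a tidy execution.

\medskip
To finish, we need an ANNS data structure that tolerates adaptive updates and queries. The usual way to obtain one costs a factor polynomial in the dimension, which Contribution~1 makes harmless. We assemble it from known parts in Section~\ref{sec:anns}. In particular, the exponent $1/(2c^2-1)$ is due to Andoni and Razenshteyn~\cite{AR15}.

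\subsection{Related Work}

The closest earlier work is~\cite{BDF24}, and we borrow three ideas from it. The first is to handle adaptivity by rounding queries to a grid and rebuilding with fresh randomness. The second is that additive error is tolerable when only one pair can be very close. The third, used in their bucket-based experimental baseline, is to keep merging a new cluster until it is isolated at the current threshold. Such thresholds were used for Ward's and average linkage in~\cite{ACH19}, and the same merging pattern drives the low-dimensional parallel algorithm of~\cite{BDF25}.

The exponent $1/(2c^2-1)$ is optimal for data-dependent hashing, and it lies on a time--space trade-off that is optimal in the list-of-points model~\cite{AR15,ALRW17}. Substituting such a data structure into~\cite{BDF24} would address the exponent, but would leave the factor $d^2$ and the aspect ratio. The data structures of Cherapanamjeri and Nelson~\cite{CN21} and the for-all data structures of Andoni, Haris, Kelman and Onak~\cite{AHKO26} answer adaptive queries with a better dependence on $d$. However, their size, and so their construction time, is still multiplied by about $d$.

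Random projections are known to preserve the $k$-means objective~\cite{MMR19} and have been analyzed for single-linkage~\cite{NSIZ21}. We know of no earlier guarantee of this kind for centroid linkage. Our proof relies on a convex hull bound of Narayanan and Nelson~\cite{NN19}. Projecting onto a random line to find the relevant distance scales is a device from~\cite{HIM12}.

For $c=1+\eps$ with $\eps$ small, algebraic methods solve closest pair in time about $nd+n^{2-\tilde\Omega(\eps^{1/3})}$~\cite{ACW16}, which beats hashing. These methods need all queries in advance, and we do not match them for HAC.

\section{Preliminaries}

We write $D(x,y)=\|x-y\|$ for Euclidean distance. A family of points is \emph{$r$-separated} if its pairwise distances are at least $r$. We work on a real RAM with floor, square roots and Gaussian sampling. ``With high probability'' means with probability $1-n^{-C}$ for any desired constant $C$. The parameters $c,\kappa,\eps,\delta$ are constants, and $\log$ is base $2$.

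\subsection{Formal Description of Centroid-Linkage HAC}

The input is a set $P$ of $n$ distinct points. For a cluster $A\subseteq P$, let
\[
\cent(A)=\frac1{|A|}\sum_{x\in A}x,\qquad \var(A)=\frac1{|A|}\sum_{x\in A}D(x,\cent(A))^2 .
\]
Distances between clusters always refer to their centroids, and the \emph{length} of a pair of clusters is their distance. A \emph{run} starts from singletons and performs a sequence of merges, each replacing two current clusters by their union. It is \emph{complete} if one cluster remains. It is \emph{$c$-approximate} if every merged pair is at most $c$ times as long as the shortest current pair. The task is to output a complete $c$-approximate run.

\begin{definition}[Tidy Run]
A run is \emph{$\kappa$-tidy} if the following holds before each merge. Let $R$ be the greatest length of an earlier merge, or $0$ if there is none. Then, after setting aside one cluster, the current clusters are $(R/\kappa)$-separated.
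\end{definition}

For example, exact HAC is $1$-tidy, with the newest cluster set aside. Inductively, a merge shorter than $R$ must involve that cluster, while a merge of length $\ell\ge R$ certifies that all clusters were $\ell$-separated.

\subsection{Random Projections}

Throughout, $\Pi$ is a $k\times d$ matrix with independent $N(0,1/k)$ entries. It is injective on $P$ with probability $1$, so one sequence of merges defines both a run on $P$ and a run on $\Pi P$.

\begin{lemma}[Convex Hull Distortion, \cite{NN19}]\label{lem:hull}
There is a constant $C$ with the following property. Let $T$ be a finite set of unit vectors, let $\xi,\beta\in(0,1)$, and let $k\ge C\xi^{-2}\log(2|T|/\beta)$. With probability at least $1-\beta$, every $z$ in the convex hull of $T$ satisfies $\big|\|\Pi z\|-\|z\|\big|\le\xi$.
\end{lemma}

\subsection{Dynamic Near-Neighbor Search}

\begin{definition}[Dynamic ANNS]
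A \emph{$(c,r)$-ANNS data structure} maintains a set $S$, initially empty, under insertions and deletions. Given a query $q$, it returns either a point of $S$ within distance $cr$ of $q$, or \textsc{none}. It may return \textsc{none} only if no point of $S$ is within distance $r$ of $q$. It \emph{works for adaptive updates} if with high probability all its answers are correct, even when operations depend on earlier answers.
\end{definition}

Call a pair $\rho_q\ge\rho_u\ge0$ \emph{$c$-admissible} if
$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}=\sqrt{2c^2-1}$.
With $\alpha_0=1-1/c^2$, these are exactly the pairs
\begin{equation}\label{eq:curve}
\rho_q=\frac{(1-\alpha_0b)^2}{1-\alpha_0^2},\qquad \rho_u=\frac{(b-\alpha_0)^2}{1-\alpha_0^2},\qquad b\in[\alpha_0,1].
\end{equation}
Taking $b=1$ gives $\rho_q=\rho_u=1/(2c^2-1)$. Taking $b=\alpha_0$ gives $\rho_u=0$ and $\rho_q=(2c^2-1)/c^4$. If we decrease $c$ slightly and keep $b$, the exponents change only slightly.

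The next lemma is the data structure of~\cite{AR15,ALRW17}, stated so that deletions cause no trouble. Appendix~\ref{sec:lists} proves it in this form.

\begin{lemma}[Static Lists, after \cite{AR15,ALRW17}]\label{lem:lists}
Fix $c>1$, $\delta>0$ and a $c$-admissible pair, and let $k\le\polylog(n)$. Given $Y\subset\R^k$ with $|Y|\le n$, we can build in expected time $O(|Y|n^{\rho_u+\delta})$ a random collection of lists of points of $Y$, together with a procedure that takes a query and visits some of the lists. For each fixed query $q$:
\begin{enumerate}
\item each $y\in Y$ with $D(q,y)\le1$ lies in a visited list with probability at least $0.8$;
\item the expected cost of $q$ is $O(n^{\rho_q+\delta})$. Here the \emph{cost} is the time to find the visited lists plus the number of their entries that are farther than $c$ from $q$.
\end{enumerate}
\end{lemma}

\section{Dimension Reduction for Centroid-Linkage HAC}

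This section determines the dimension that a Gaussian projection needs in order to preserve tidy runs.

\begin{theorem}[Dimension Reduction]\label{thm:jl}
Let $c,\kappa\ge1$ and $\eps\in(0,1]$. There is $k=O(c^2\kappa^2\eps^{-2}\log^2n)$ such that, with high probability, every run that is $c$-approximate and $\kappa$-tidy on $\Pi P$ is $(1+\eps)c$-approximate on $P$.
\end{theorem}

\begin{theorem}[Tightness]\label{thm:lower}
There is a constant $C$ such that, for infinitely many $n$, some set $P$ of $n$ points has the following property. If $C\log n\le k\le(\log^2n)/C$, then with high probability some run is $C$-approximate and $C$-tidy on $\Pi P$, but is not $n^{1/C}$-approximate on $P$.
\end{theorem}

\subsection{Upper Bound}

We first note that short merges can only create clusters of small variance.

\begin{lemma}\label{lem:var}
If $A$ was formed by merges of length at most $R$, then $\var(A)\le R^2\log n$.
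\end{lemma}

\begin{proof}
Merging clusters $X$ and $Y$ at distance $\ell$ gives
\[
|X\cup Y|\var(X\cup Y)=|X|\var(X)+|Y|\var(Y)+\frac{|X||Y|}{|X|+|Y|}\ell^2 .
\]
The last term is at most $\min(|X|,|Y|)R^2$, so we can pay for it by charging $R^2$ to each point of the smaller cluster. A point's cluster at least doubles whenever it is charged, so each point pays at most $R^2\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jl}]
Let $\theta=\eps/6$, $\zeta=\theta/(4c\kappa)$ and $\xi=\zeta/\sqrt{2\log n}$. Apply Lemma~\ref{lem:hull} to the unit vectors $(x-y)/\|x-y\|$ for distinct $x,y\in P$, and condition on its conclusion. The rest of the proof is deterministic.

Take a run as in the statement and a moment just before a merge. For a pair $e$ of current clusters, let $\ell(e)$ and $\ell'(e)$ be its lengths in $P$ and in $\Pi P$. Let $R$ and $R'$ be the greatest lengths of earlier merges in $P$ and in $\Pi P$.

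\emph{Step 1: additive error.} Let $e=\{A,B\}$, and draw $x\in A$ and $y\in B$ uniformly and independently. Put $M=\E\|x-y\|$. Then $\cent(A)-\cent(B)=\E[x-y]$ is $M$ times a convex combination of our unit vectors. Hence $|\ell'(e)-\ell(e)|\le\xi M$. By Lemma~\ref{lem:var},
\[
M^2\le\E\|x-y\|^2=\ell(e)^2+\var(A)+\var(B)\le\ell(e)^2+2R^2\log n .
\]
Therefore every current pair satisfies
\begin{equation}\label{eq:add}
|\ell'(e)-\ell(e)|\le\zeta\,(\ell(e)+R).
\end{equation}

\emph{Step 2: $R\le2R'$ at all times.} This is true initially. If it is true before $e$ is merged, then \eqref{eq:add} and $\zeta\le1/4$ give
\[
\ell(e)\le\frac{\ell'(e)+2\zeta R'}{1-\zeta}\le2\max\{\ell'(e),R'\},
\]
so it is true afterwards.

\emph{Step 3: relative error.} Let $e$ be the pair about to be merged, and let $f\ne e$ be another current pair. We claim that $\ell'(e)+\ell'(f)\ge R'/\kappa$. This is immediate from tidiness if either pair avoids the cluster that is set aside. Otherwise both pairs contain that cluster, and the claim follows from the triangle inequality applied to their other two members.

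Since $\ell'(e)\le c\,\ell'(f)$, the claim and Step 2 yield $R\le2\kappa(1+c)\ell'(f)$, and so $\zeta R\le\theta\ell'(f)$. Applying \eqref{eq:add} to $e$ and to $f$,
\[
(1-\zeta)\ell(e)\le(c+\theta)\ell'(f),\qquad (1+\zeta)\ell(f)\ge(1-\theta)\ell'(f).
\]
As $\zeta\le\theta$, we conclude that $\ell(e)\le c\big(\frac{1+\theta}{1-\theta}\big)^2\ell(f)\le(1+\eps)c\,\ell(f)$.
\end{proof}

\subsection{Lower Bound}

The idea is that a run with a little freedom at each of $\Theta(\log n)$ levels can push its centroids steadily along one row of $\Pi$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The points.} Take a rooted tree of depth $2L$ in which nodes of depth less than $L$ have two children and all other internal nodes have three. Give each node $v$ its own standard basis vector $e_v$, and let $e_*$ be one more. We assign positions $p_v$ as follows. The root is at the origin. The children of a binary node $v$ are at $p_v\pm e_v$. A child $u$ of a ternary node $v$ is at $p_v+e_u$. Let $P$ consist of the leaf positions and the points $0,e_*,2e_*$. Thus $n=6^L+3$.

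\emph{The run.} Let $g$ be the first row of $\sqrt k\,\Pi$, viewed as a linear function. Working upward level by level, we form a cluster $A_v$ for each node $v$. Leaves are singletons. At a ternary node, we merge the clusters of the two children $u$ with the largest $g(e_u)$ and \emph{reject} the third child. At a binary node, we merge the clusters of both children. After forming $A_{\rm root}$, we merge $e_*$ with $2e_*$.

\emph{Distances in $P$.} Let $o_v=\cent(A_v)-p_v$. It is supported on the vectors $e_u$ with $u$ strictly below $v$. Hence $\|o_v\|^2$ depends only on the level of $v$. It is $0$ at the leaves, follows $x\mapsto(1+x)/2$ at ternary levels, and halves at binary levels. So $\|o_v\|\le1$, every merge has length at most $\sqrt6$, and $\|\cent(A_{\rm root})\|\le2^{-L/2}$. The last merge has length $1$ and so misses the shortest pair by a factor of at least $2^{L/2}$.

Any two coexisting clusters, other than $A_{\rm root}$ and $\{0\}$, differ by at least $1$ in some coordinate. If $u$ and $v$ are incomparable, a coordinate introduced where their root paths split separates $A_u$ from $A_v$. If $u$ is below $v$ and both clusters are current, then $u$ was rejected, and $e_u$ separates them. Pairs that involve $0$, $e_*$ or $2e_*$ are separated by $e_{\rm root}$ or $e_*$.

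\emph{Distances in $\Pi P$.} The run depends only on $g$ and has $O(n)$ centroids. Since $k\ge C\log n$, the Johnson--Lindenstrauss lemma shows that, with high probability, the other $k-1$ rows preserve all distances among these centroids within a factor $2$.

It remains to control the first row. Let $W$ be the average of the two largest of three independent standard Gaussians. It is subgaussian with mean $\mu>0$. The choice at a node is independent of the values of $g$ below its children. Therefore $g(o_v)$ is distributed as a weighted sum of independent copies of $W$. The weights add up to $h_v$, the number of ternary levels in the subtree of $v$, and their squares add up to at most $2$. With high probability, then, $g(o_v)=\mu h_v\pm O(\sqrt{\log n})$ for all $v$, and $|g(e)|=O(\sqrt{\log n})$ for all basis vectors $e$.

Siblings have the same $h_v$. So the first projected coordinates of a merged pair differ by $O(\sqrt{(\log n)/k})=O(1)$. For $A_{\rm root}$ and $\{0\}$ they differ by at least $(\mu L-O(\sqrt{\log n}))/\sqrt k$, which is at least $1$ when $C$ and $n$ are large. Thus in $\Pi P$ the clusters are always $\frac12$-separated, and all merge lengths are bounded by an absolute constant. For large $C$, the run is $C$-approximate and $C$-tidy on $\Pi P$.
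\end{proof}

\section{Dynamic ANNS with Adaptive Updates}\label{sec:anns}

We now make Lemma~\ref{lem:lists} dynamic and adaptive. We follow the recipe of~\cite{BDF24}, which combines a grid of queries with the logarithmic method~\cite{BS80}.

\begin{theorem}[Dynamic ANNS in Polylogarithmic Dimension]\label{thm:anns}
Fix $c>1$, $\delta>0$ and a $c$-admissible pair, and let $k\le\polylog(n)$. For every $r>0$ there is a $(c,r)$-ANNS data structure in $\R^k$ that supports $O(n)$ insertions and works for adaptive updates. It has query time $O(n^{\rho_q+\delta})$, amortized update time $O(n^{\rho_u+\delta})$ and size $O(n^{1+\rho_u+\delta})$.
\end{theorem}

\subsection{Algorithm Description}

Let $\gamma>0$ be a small constant, and rescale so that $r=1-\gamma$. Put $c'=cr-\gamma$. We take $\gamma$ so small that $c'>1$ and some $c'$-admissible pair is within $\delta/3$ of the given one. We use Lemma~\ref{lem:lists} with $c'$, this pair, and slack $\delta/3$.

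A \emph{bundle} for a set $Y$ consists of $\Theta(k\log k+\log n)$ independent copies of the static structure. We discard a copy if its construction exceeds ten times the bound on its expected time.

\paragraph{Insertion:} As in a binary counter, we split the past insertions into groups whose sizes are distinct powers of two. Each group has a bundle. When a new group forms, we build its bundle on its undeleted points, using fresh randomness.

\paragraph{Deletion:} We unlink the point from all lists that hold it, using pointers saved during construction.

\paragraph{Query:} We round $q$ to a nearest point $q'$ of the grid $(\gamma/\sqrt k)\mathbb Z^k$. In each copy of each bundle, we scan the lists visited by $q'$, and we return the first entry found within distance $c'$ of $q'$. We abandon a copy once the cost incurred in it exceeds ten times the bound on the expected cost. If nothing is found, we return \textsc{none}.

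\subsection{Algorithm Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:anns}]
Since $D(q,q')\le\gamma$, a returned point is within $c'+\gamma=cr$ of $q$. We must show that the answer \textsc{none} is also correct.

Consider a bundle. Its set $Y$ is fixed before its randomness is drawn. Let $y\in Y$, and let $q'$ be a grid point with $D(q',y)\le1$. Call a copy \emph{good for $(y,q')$} if it is not discarded, the cost of $q'$ is within the limit, and $q'$ visits a list containing $y$. By Lemma~\ref{lem:lists} and Markov's inequality, this has probability at least $0.6$. There are at most $|Y|(2\sqrt k/\gamma+1)^k$ such pairs $(y,q')$. So with high probability each of them has a good copy. By a union bound, this holds for all $O(n)$ bundles ever built.

This event does not refer to the actual queries or deletions. Suppose that it holds, and that an undeleted point $y$ has $D(q,y)\le r$. Then $D(q',y)\le1$. Deletions can only lower the cost of $q'$, so a good copy for $(y,q')$ is never abandoned. The scan therefore returns $y$, unless it returns another point first.

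A query examines $\polylog(n)$ copies. Each insertion takes part in $O(\log n)$ bundles, and unlinking an entry is paid for by its creation. The bounds on time and size follow.
\end{proof}

\section{Centroid-Linkage HAC Algorithm}

This section gives our meta-algorithm and then derives the main theorem.

\begin{theorem}[Reduction of Centroid HAC to Fixed-Radius ANNS]\label{thm:reduction}
Fix $c\ge1$ and $\eps\in(0,1]$, and let $k\le\poly(n)$. Suppose that for every $r$ we have a $(c,r)$-ANNS data structure in $\R^k$ that works for adaptive updates. Given any $n$ points in $\R^k$, we can compute with high probability a complete run that is $(1+\eps)c$-approximate and $(1+\eps)c$-tidy. This takes $O(n\log n)$ ANNS operations and $O(nk\log n)$ further time. Only $O(1)$ data structures exist at once, and each receives $O(n)$ insertions.
\end{theorem}

\begin{theorem}[Centroid HAC Algorithm]\label{thm:main}
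Fix $c>1$ and $\delta>0$. Given any $n$ points in $\R^d$, we can compute with high probability a complete $c$-approximate run of Centroid-Linkage HAC in time
\[
O\big(nd\log^2n+n^{1+\frac1{2c^2-1}+\delta}\big).
\]
More generally, for every $c$-admissible pair we can achieve time $O(nd\log^2n+n^{1+\rho_q+\delta})$ with $O(n^{1+\rho_u+\delta})$ space beyond the input.
\end{theorem}

In particular, $O(n^{1+\delta})$ working space suffices for time $O(nd\log^2n+n^{1+2/c^2})$.

\subsection{Algorithm Description}

Choose a uniformly random unit vector $u$, and let $\phi(x)=\ip ux$. The map $\phi$ is linear and does not increase distances. For a fixed unit vector $v$ we have $\Pr[|\ip uv|\le t]=O(t\sqrt k)$. Hence, for a suitable $\Lambda=\poly(n)$, with high probability
\begin{equation}\label{eq:line}
D(p,q)\le\Lambda\,|\phi(p)-\phi(q)|\qquad\text{for all input points }p,q.
\end{equation}
We assume this from now on, and we also assume that all ANNS answers are correct.

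Sort the input by $\phi$. The \emph{gaps} are the $n-1$ differences between consecutive values. An \emph{$r$-block} is a maximal interval of the sorted order whose gaps are all at most $r$.

The algorithm proceeds in phases with an increasing threshold $r$. It merges clusters only within an $r$-block, so every cluster is contained in one. Since $\phi$ is linear, clusters in different $r$-blocks are more than $r$ apart. A block is \emph{busy} if it contains at least two clusters, and a phase touches only the busy blocks.

In the phase with threshold $r$, put $r_j=r(1+\eps)^{-j}$ and $\sigma=r_1$. Let $J=O(1)$ be the least integer with $cr_J\le\sigma/2$. Algorithm~\ref{alg:block} makes one block $r$-separated, and Algorithm~\ref{alg:hac} is the whole procedure. The data structures store each cluster by its centroid.

\begin{algorithm}[h]
\caption{Separate-Block$(B,r)$}\label{alg:block}
\begin{algorithmic}[1]
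\State For $j=0,\dots,J$, insert the clusters of $B$ into a new $(c,r_j)$-ANNS data structure $\N_j$
\For{each initial cluster $Z$ of $B$ that has not been merged when its turn comes}
  \State Delete $Z$ from every $\N_j$
  \While{querying every $\N_j$ with $\cent(Z)$ gives an answer other than \textsc{none}}
    \State Let $Y$ be such an answer with the largest index $j$
    \State Delete $Y$ from every $\N_j$, and merge: $Z\gets Z\cup Y$
  \EndWhile
  \State Insert $Z$ into every $\N_j$\label{line:settle}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Tidy-HAC}\label{alg:hac}
\begin{algorithmic}[1]
\State Make each point a cluster and a block, and let $r$ be the smallest gap
\Loop
  \State Join adjacent blocks across all gaps that are at most $r$
  \State Run Separate-Block$(B,r)$ on each busy block $B$
  \If{one cluster remains} stop
  \ElsIf{some block is still busy} $r\gets(1+\eps)r$
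  \Else\ $r\gets\max\{(1+\eps)r,\,g\}$, where $g$ is the smallest gap above $r$
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Analysis}

We begin with the separation that the algorithm maintains.

\begin{lemma}\label{lem:sep}
At the start of a phase, all clusters are $\sigma$-separated. During the phase, all clusters other than the current $Z$ are $\sigma$-separated.
\end{lemma}

\begin{proof}
The first statement holds in the first phase, because every input distance is at least the smallest gap. Suppose that it holds for some phase. Only $Z$ changes position. When $Z$ reaches Line~\ref{line:settle}, it is more than $r$ from every other current cluster. Within its block this is because $\N_0$ answered \textsc{none}, and across blocks it is automatic. This proves the second statement.

Now take two clusters of the same block at the end of the phase. Both reached Line~\ref{line:settle} in their final form, and the later one did so while the earlier one was present. So all clusters end the phase $r$-separated. If no block is busy, then every block is one cluster, and the clusters are also $g$-separated. In either case the first statement holds for the next phase.
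\end{proof}

\begin{lemma}\label{lem:correct}
The run is $(1+\eps)c$-approximate and $(1+\eps)c$-tidy.
\end{lemma}

\begin{proof}
Consider a merge of $Z$ and $Y$, found at index $j$. By Lemma~\ref{lem:sep}, every pair that avoids $Z$ has length at least $\sigma$.

Suppose that $j<J$. Then $\N_{j+1}$ answered \textsc{none}, so every pair that contains $Z$ is longer than $r_{j+1}$. Also $\sigma\ge r_{j+1}$. Thus no pair is shorter than $r_{j+1}$, while the merge has length at most $cr_j=(1+\eps)c\,r_{j+1}$.

Suppose that $j=J$. Then the merge has length at most $\sigma/2$. Any third cluster is at least $\sigma$ from $Y$, and so at least $\sigma/2$ from $Z$. Hence we merge a shortest pair.

Finally, all merges so far have length at most $cr=(1+\eps)c\,\sigma$. Setting $Z$ aside shows that the run is tidy.
\end{proof}

We turn to the running time. A cluster may survive for many phases, and points that are very close may stay in different clusters for a long time. We therefore charge some clusters to gaps and the others to earlier merges.

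\begin{lemma}\label{lem:count}
Summed over all calls to Separate-Block, the initial number of clusters is $O(n\log n)$.
\end{lemma}

\begin{proof}
Fix a call with threshold $r$ on a block with $m\ge2$ clusters. Call a gap \emph{relevant} if it lies in $[r/(4n\Lambda),r]$, and let $t$ be the number of relevant gaps in the block. These gaps cut the block into $t+1$ pieces. By \eqref{eq:line}, each piece has diameter less than $r/4\le\sigma/2$.

Call a cluster \emph{thin} if all its points are within $\sigma/4$ of its centroid, and \emph{fat} otherwise. Two thin clusters that met the same piece would be less than $\sigma$ apart, contradicting Lemma~\ref{lem:sep}. So at most $t+1$ clusters are thin. If $f$ clusters are fat, then
\[
m\le2(m-1)\le2(t+f).
\]

The threshold grows by a factor of at least $1+\eps$ per phase. Each gap is therefore relevant in $O(\log n)$ phases, and the sum of $t$ over all calls is $O(n\log n)$.

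A fat cluster has a point $x$ more than $\sigma/4\ge r/8$ from its centroid. The centroid of the cluster containing $x$ started at $x$, and each merge moved it by at most the length of that merge. So one of the merges that formed the fat cluster has length $\ell\ge r/(8n)$. It also has $\ell\le cr$. Charge the cluster to this merge. Within one phase, distinct clusters charge distinct merges. A merge of length $\ell$ is charged only when $\ell/c\le r\le8n\ell$, which happens in $O(\log n)$ phases. So the sum of $f$ over all calls is $O(n\log n)$ too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Every phase has a busy block: either one is left from the previous phase, or the new threshold joins two blocks. By Lemma~\ref{lem:count} there are $O(n\log n)$ phases, so the algorithm stops with a complete run. Lemma~\ref{lem:correct} gives the quality of this run.

A call on $m$ clusters uses $O(m)$ ANNS operations, for a total of $O(n\log n)$. For the bookkeeping, we sort the gaps once and keep linked lists of the busy blocks and of the clusters in each block. Joining two blocks then takes constant time, and computing a merged centroid takes time $O(k)$. A union bound over \eqref{eq:line} and the first $O(n\log n)$ data structures justifies our assumptions.
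\end{proof}

We can now put the three parts together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\eps\in(0,1]$ so small that $c_0=c/(1+\eps)^2$ exceeds $1$ and some $c_0$-admissible pair is within $\delta/3$ of the given one. Let $k=O(\log^2n)$ be given by Theorem~\ref{thm:jl}, with approximation and tidiness parameters both equal to $(1+\eps)c_0$. Compute $\Pi P$ in time $O(ndk)$. If we generate $\Pi$ one column at a time, this needs $O(nk)$ working space.

Apply Theorem~\ref{thm:reduction} to $\Pi P$, using the data structure of Theorem~\ref{thm:anns} with approximation $c_0$ and slack $\delta/3$. Since $\rho_u\le\rho_q$, this takes time $O(n^{1+\rho_q+\delta})$ and space $O(n^{1+\rho_u+\delta})$. The resulting run is $(1+\eps)c_0$-approximate and $(1+\eps)c_0$-tidy on $\Pi P$. Theorem~\ref{thm:jl} covers all such runs simultaneously, so this one is $c$-approximate on $P$.
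\end{proof}

\section{Conclusion}

Up to a factor $n^\delta$ and logarithms, a whole $c$-approximate centroid hierarchy can be computed in the time that optimal hashing needs for its first merge. Any smaller exponent would beat hashing for approximate closest pair. That is known to be possible when $c$ is close to $1$, and we leave open whether Centroid-Linkage HAC can share the speedup despite its adaptive queries. Our results are asymptotic, and we have not evaluated the algorithm experimentally.

\appendix
\section{Proof of Lemma~\ref{lem:lists}}\label{sec:lists}

The construction alternates between carving out caps and applying Gaussian filters, as in~\cite{AR15,ALRW17}. We include the proof because we need every near point, and not just one, to be likely to appear in a visited list. We may assume that $n$ is large.

\subsection{Gaussian Filters}

Let $b$ be as in \eqref{eq:curve}. For a small constant $\eta>0$, put
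\[
\alpha=1-\frac{1+2\eta}{c^2}>0,\qquad \nu=\frac{1+b^2-2\alpha b}{1-\alpha^2}.
\]
As $\eta\to0$, we have $\nu-1\to\rho_u$ and $\nu-b^2\to\rho_q$. Let $L=\lceil\sqrt{\ln n}\rceil$, $s=n^{1/L}$ and $t=\sqrt{2\ln s}$.

A \emph{filter} is a standard Gaussian vector $g$. A unit data vector $\hat y$ passes it if $\ip g{\hat y}\ge t$, which has probability at most $s^{-1}$. A unit query vector $\hat q$ passes it if $\ip g{\hat q}\ge bt$, which has probability at most $s^{-b^2}$. We need two bounds on the probability that both pass.

\begin{itemize}
\item If $\ip{\hat y}{\hat q}\le\eta$, it is at most $s^{-1-b^2+2\eta}$. Indeed, both passing forces $\ip g{\hat y+b\hat q}\ge(1+b^2)t$, and this Gaussian has variance at most $1+b^2+2\eta$.
\item If $\ip{\hat y}{\hat q}\ge\alpha$, it is at least $s^{-\nu-o(1)}$. By Slepian's inequality we may assume that the correlation is exactly $\alpha$. The joint density on $[t,t+1]\times[bt,bt+1]$ is then at least $e^{-\nu t^2/2-O(t)}$.
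\end{itemize}

So we can fix $N=s^{\nu+o(1)}$, with $N\ge s$, such that a pair with $\ip{\hat y}{\hat q}\ge\alpha$ passes some common filter out of $N$ independent ones with probability at least $1-1/n$. Also let $M=\lceil2s^2/\eta^2\rceil$.

\subsection{Construction}

Partition $Y$ by a randomly shifted grid of side $10\sqrt k$. Each nonempty cell lies in a ball of radius $5k$ and becomes the root of a tree. A query starts at the root of its own cell, if there is one. Each node holds a nonempty set $X\subseteq Y$ and has a level. Roots are ball nodes of level $0$. The sets at the leaves are the lists. In describing a node, we take its center as the origin.

\paragraph{Ball nodes.} A ball node has a radius $R$, and $\|y\|\le R$ for all $y\in X$. A query $q$ enters it only if $\|q\|\le R+1$. If $R\le(c-1)/2$, the node is a leaf. All its points are then within $c$ of any query that enters.

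Otherwise, round each $\|y\|^2$ up to the nearest positive number of the form $A=R^2-i\eta$, where $i\ge0$ is an integer. For each $A$ that occurs and each positive $B$ of the form $(R+1)^2-i\eta$, create a \emph{shell node} holding the points with value $A$. It has the same center and level. A query rounds $\|q\|^2$ up to a value $B$ in the same way, and visits all children with that $B$. A ball node has at most $Q=\polylog(n)$ children.

\paragraph{Shell nodes.} A shell node of level $L$ is a leaf. A shell node is \emph{wide} if $A+B>c^2$, and \emph{narrow} otherwise. Below level $L$ we perform two steps.

First, if the node is wide, we repeat the following $M$ times, or until no points remain. Choose a remaining point $p$ uniformly at random, and move the \emph{cap} $\{y:\ip yp\ge\eta^2A/2\}$ into a child. This child is a ball node of the same level, with center $\eta^2p/2$ and squared radius $A(1-\eta^4/4)$. Expanding $\|y-\eta^2p/2\|^2$ shows that this ball contains the cap. A query tries to enter all of these children.

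Second, let $H=\max\{0,(c^2-A-B)/2\}$, and define the unit vectors
\[
\hat y=\frac{\big(y,\sqrt H,\sqrt{A-\|y\|^2},0\big)}{\sqrt{A+H}},\qquad
\hat q=\frac{\big(q,\sqrt H,0,\sqrt{B-\|q\|^2}\big)}{\sqrt{B+H}}.
\]
Draw $N$ fresh filters. For each filter, the remaining points that pass it form a child. This child is a shell node of the next level, with the same center, $A$ and $B$. A query visits the children whose filters it passes.

\subsection{Analysis}

At a shell node visited by $q$, let $Z=A+B+2H=\max\{c^2,A+B\}$. Then
\begin{equation}\label{eq:lift}
\ip{\hat y}{\hat q}=\frac{\|y\|^2+\|q\|^2+2H-D(y,q)^2}{2\sqrt{(A+H)(B+H)}}.
\end{equation}
The numerator lies between $Z-2\eta-D(y,q)^2$ and $Z-D(y,q)^2$. The denominator is at most $Z$.

\paragraph{Near points.} Let $D(y,q)\le1$. The grid separates $y$ from $q$ with probability at most $\|y-q\|_1/(10\sqrt k)\le0.1$. The query passes the entry test of every ball node that holds $y$. At a shell node, \eqref{eq:lift} gives $\ip{\hat y}{\hat q}\ge1-(1+2\eta)/Z\ge\alpha$. So each filter step loses $y$ with probability at most $1/n$. Hence $y$ lies in a visited leaf with probability at least $0.9-L/n\ge0.8$.

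\paragraph{Number of nodes.} Each cap shrinks the radius by a constant factor, so a path from a root passes through $O(\log k)=O(\log\log n)$ caps. Say that a shell node has \emph{type} $(\ell,j)$ if it has level $\ell$ and lies below $j$ caps. A visited node of type $(\ell,j)$ leads to at most $MQ$ nodes of type $(\ell,j+1)$, and in expectation to at most $Ns^{-b^2}$ visited nodes of type $(\ell+1,j)$. So the expected number of visited nodes of type $(\ell,j)$ is at most
\[
Q\,2^{\ell+j}(MQ)^j(Ns^{-b^2})^\ell\le n^{\nu-b^2+o(1)}.
\]
The same count with $Ns^{-1}$ in place of $Ns^{-b^2}$ shows that a data point lies in at most $n^{\nu-1+o(1)}$ nodes in expectation. A node takes $n^{o(1)}$ time to visit, and $n^{o(1)}$ time per point to build. For small $\eta$, this gives the claimed times for construction and for finding the lists.

\paragraph{Effect of the caps.} Fix $q$ and a visited wide node with set $X$ and level below $L$. Let $X_i$ be the set of points with $\ip{\hat y}{\hat q}>\eta$ that remain after $i$ caps. Here $H=0$, so $\ip{\hat y}{\hat q}=\ip{y/\sqrt A}{q/\sqrt B}$, and both vectors on the right have norm at most $1$.

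If $X_i$ is nonempty, the mean of $y/\sqrt A$ over $X_i$ therefore has norm at least $\eta$. So $\ip y{y'}/A$ averages at least $\eta^2$ over ordered pairs from $X_i$. It never exceeds $1$, so it is at least $\eta^2/2$ for at least an $\eta^2/2$ fraction of these pairs. The next cap thus removes at least $\eta^2|X_i|^2/(2|X|)$ points in expectation. At most $|X|$ points are removed in all, and $X_M\subseteq X_i$. Hence
\[
M\,\frac{\eta^2\,\E\big[|X_M|^2\big]}{2|X|}\le|X|,\qquad\text{which gives}\qquad \E|X_M|\le|X|/s.
\]

\paragraph{Far points.} Call $y$ \emph{far} if $D(y,q)>c$. Define the \emph{load} of a visited shell node as $|X|$ if it is wide, and as its number of far points if it is narrow. Let $\lambda=2Ns^{-1-b^2+2\eta}$.

At a wide node, the expected total load of the visited filter children is at most
\[
N\big(|X|\,s^{-1-b^2+2\eta}+\E|X_M|\,s^{-b^2}\big)\le\lambda|X|.
\]
The visited shell nodes directly below its caps hold disjoint subsets of $X$, so their total load is at most $|X|$.

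At a narrow node $Z=c^2$, so by \eqref{eq:lift} every far point has $\ip{\hat y}{\hat q}<0$. The children are narrow too, and their expected total load is at most $\lambda$ times that of the node.

The total load of type $(0,0)$ is at most $n$. By induction, the expected total load of type $(\ell,j)$ is at most $2^{\ell+j}\lambda^\ell n$. Far entries of visited lists occur only in shell nodes of level $L$. Since $s^L=n$, their expected number is at most $n^{\nu-b^2+2\eta+o(1)}$. For small $\eta$ this is $O(n^{\rho_q+\delta})$. \qed

\end{document}
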